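# Algorithmic Regularization Recovers Clusters That Convex Clustering Cannot

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CARP algorithm of Weylandt, Nagorski and Allen approximates the convex clustering path by taking one ADMM step per regularization level. We show that on large samples CARP is a different estimator, and that it is consistent in a regime where the exact path carries no cluster information. We first describe the CARP path with an error bound that is uniform in the sample size $n$ and the dimension $p$. With multiplicative step $t$, it follows convex clustering when $n(t-1)\to0$ and the gradient flow of the fusion penalty when $n(t-1)\to\infty$. We then prove that, with uniform weights, the CARP dendrogram determines the labels of every high-dimensional mixture whose components differ in mean or total variance, and that it recovers every level of a balanced hierarchy. For standard Gaussian components with $n=p$, a squared separation of order $p/\log p$ suffices. Exact convex clustering can fuse all $n$ observations simultaneously even at squared separation of order $p$.

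*Keywords:* Convex Clustering, Algorithmic Regularization, ADMM, Gradient Flows, Mixture Models, Dendrograms

## 1 Introduction

Convex clustering groups observations by shrinking their centroids together with a fusion penalty (Pelckmans et al., 2005; Hocking et al., 2011; Lindsten et al., 2011). Turning its solutions into a dendrogram requires a fine grid of penalty levels, and each grid point is an expensive optimization problem. Weylandt, Nagorski and Allen (2020) removed this obstacle with CARP, which takes a single ADMM step and then multiplies the penalty level by $t>1$. Their main theorem states that, for a fixed data set, the CARP path converges to the exact path as $t\to1$. Their presentation of this work lists "big $n$" problems as a future direction.

On this account, the best CARP can do is match convex clustering, and that ceiling is low. With uniform weights, convex clustering fails to separate two disjoint balls that are close together (Dunlap and Mourrat, 2024). In practice, however, $t$ is fixed at a value such as $1.01$ while $n$ is large, and the convergence theorem does not cover this order of limits.

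We show that the ceiling does not apply. Our first result identifies what CARP computes: a member of a one-parameter family of curves, indexed by $n(t-1)$, that runs from the convex clustering path to a gradient flow. Our main result is that, at the flow end of this family, CARP recovers high-dimensional mixtures exactly. The number of components, their proportions, their means and their variances are arbitrary, and their relative separation may tend to zero. The result concerns the discrete algorithm, with clusters read from the exact zeros of its iterates.

Section 2 introduces the mixture model and shows that the exact dendrogram collapses. Section 3 describes the CARP path at large $n$. Section 4 states the recovery theorems and reviews related work, and Section 5 discusses their scope. Proofs are in the Supplementary Materials.

## 2 Convex Clustering and Dendrograms in High Dimensions

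### 2.1 Convex Clustering

Let $X_1,\dots,X_n\in\mathbb R^p$, and write $|\cdot|$ for the Euclidean norm. The convex clustering solution is

$$\hat U_\lambda=\arg\min_U\ \frac12\sum_i|X_i-U_i|^2+\lambda\sum_{i<j}w_{ij}|U_i-U_j|. \tag{1}$$

Its clusters are the maximal sets of observations that share a centroid. The weights are *uniform* if $w_{ij}\equiv1$.

### 2.2 High-Dimensional Mixtures

A *mixture* consists of proportions $\pi_a>0$ summing to one, means $\mu_a\in\mathbb R^K\subset\mathbb R^p$, and noise radii $\sigma_a>0$, for $a=1,\dots,K$ with $K\ge2$. We center and scale so that $\sum_a\pi_a\mu_a=0$, $|\mu_a|\le1$ and $\sigma_a\le1$.

A data set with labels $a(i)$ is *$\delta$-typical* for the mixture if $n\ge1/\delta$, each component's sample proportion is within $\delta$ of $\pi_a$, and, after a rigid motion,

$$X_i=\mu_{a(i)}+\sigma_{a(i)}\xi_i,\qquad |\langle\xi_i,\xi_j\rangle-\mathbb 1_{i=j}|\le\delta,\qquad|\mathrm{proj}_{\mathbb R^K}\,\xi_i|\le\delta\quad\text{for all } i,j.$$

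This is the usual geometry of high-dimensional noise (Hall et al., 2005). For example, take Gaussian components with covariances $\Sigma_a$, where $\mathrm{tr}\,\Sigma_a=\sigma_a^2$ and $\mathrm{tr}\,\Sigma_a/\|\Sigma_a\|_{\rm op}\ge r\ge\log n$. Standard concentration bounds show that an i.i.d. sample is $\delta$-typical with probability at least $1-1/n$, for

$$\delta=C_K\sqrt{\log n/\min(n,r)}. \tag{2}$$

The same holds, with $r=p$, for uniform distributions on balls of radii $\sigma_a$.

### 2.3 Collapse of the Exact Dendrogram

Let $d_{\min}>0$ and $d_{\max}$ be the smallest and largest distances between observations, and let $\bar X$ be their mean.

**Proposition 1.** *Suppose the weights are uniform.*

*(a) If $\max_i|X_i-\bar X|\le d_{\min}$, then every solution of (1) has either $n$ clusters or one.*

*(b) Every cluster $I$ with $2\le|I|<n$ satisfies $|I|/n>d_{\min}/d_{\max}$.*

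For small $\delta$, part (a) applies whenever $\max_a(|\mu_a|^2+\sigma_a^2)<2\min_a\sigma_a^2$. The exact dendrogram is then a star, whatever the labels. Part (b) shows that a component of small proportion $\pi_a$ can be a cluster only if the data have diameter about $1/\pi_a$ times the noise radius.

## 3 What CARP Computes at Large Sample Sizes

Let $(DU)_{ij}=U_i-U_j$ be the difference operator on all $\binom n2$ pairs. Arrays indexed by pairs are extended by $V_{ji}=-V_{ij}$ and $V_{ii}=0$. We include an ADMM parameter $\rho$; the published algorithm has $\rho=1$. Throughout, $h=t-1$.

> **Algorithm 1 (CARP).** Set $V^0=Z^0=DX$. For $k=1,2,\dots$, put $\gamma_k=\epsilon t^{k-1}$ and compute:
>
> 1. $U^k=(I+\rho D^TD)^{-1}\big(X+\rho D^T(V^{k-1}-Z^{k-1})\big)$.
> 2. $S^k=DU^k+Z^{k-1}$.
> 3. $Z^k_{ij}$, the projection of $S^k_{ij}$ onto the ball of radius $\gamma_kw_{ij}$, and $V^k=S^k-Z^k$.
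>
> Stop when $V^k=0$. The clusters at iteration $k$ are the connected components of the graph $\{ij:V^k_{ij}=0\}$.

Center the data. On centered configurations, define

$$\|U\|^2=\frac1n\sum_i|U_i|^2,\qquad J(U)=\frac1{n^2}\sum_{i<j}w_{ij}|U_i-U_j|,$$

with subgradients taken in this normalized inner product. For $\vartheta\in[0,1]$, let $u_\vartheta$ be the unique Lipschitz solution (Lemma 1) of

$$(1-\vartheta)\,u'(s)+\vartheta\,\frac{u(s)-X}{s}\in-\partial J(u(s)),\qquad u(0)=X. \tag{3}$$

At $\vartheta=1$ this is the optimality condition of (1), so $u_1(s)=\hat U_{s/n}$. At $\vartheta=0$ it is the gradient flow of the penalty, and the data enter only as the initial condition.

**Theorem 1.** *Let $0\le w_{ij}\le1$, $N=\rho n\ge2$ and $h\le1/2$. Put*

$$\vartheta=\frac1{1+(N+1)h},\qquad s_k=(N-1)\vartheta\gamma_k.$$

*(a) For every data set and every $k\ge2$,*

$$\|U^k-u_\vartheta(s_k)\|\le8s_k\sqrt{h+1/N}+s_1+\|X\|/N.$$

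*Moreover, $\|u_\vartheta(s)-u_{\vartheta'}(s)\|\le2|\vartheta-\vartheta'|\,s$ for all $\vartheta,\vartheta'\in[0,1]$.*

*(b) Let $\rho=1$, let the weights be uniform, and let the data be $n/3$ copies of each vertex of a fixed triangle that is neither degenerate nor equilateral. If $n\to\infty$, $h\to0$, $n\epsilon\to0$ and $\liminf nh>0$, then*

$$\liminf\ \max_{k\ge2}\ \min_\lambda\|U^k-\hat U_\lambda\|>0.$$

Thus the published algorithm tracks convex clustering when $nh\to0$, and in general only then. When $nh\to\infty$, it tracks the flow.

A user who wants the exact path can avoid the resulting growth in the number of iterations. For small $h$, the choice $\rho=h^{-2/3}/n$ in part (a) gives

$$\|U^k-\hat U_{s_k/n}\|\le16h^{1/3}s_k+s_1+h^{2/3}\|X\|$$

for all $n$ and $p$. The next section shows why one might prefer the flow.

## 4 Cluster and Dendrogram Recovery

From now on $\rho=1$ and the weights are uniform. Define the *height* of iteration $k$ to be $\tau_k=\gamma_k/h$. A set of at least two observations is a *persistent cluster* if it is a cluster throughout a run of consecutive iterations whose first and last heights differ by at least $h^{1/9}$. Persistent clusters are the branches of the dendrogram that are not very short, and they can be read from the output alone.

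**Theorem 2.** *Fix the proportions $\pi$ and a number $\sigma_0>0$. There are constants $h_0>0$ and $C$ with the following property. Let $h\le h_0$ and $\epsilon\le h^2$. Let the data be $h^{10}$-typical for a mixture with all $\sigma_a\ge\sigma_0$ and*

$$|\mu_a-\mu_b|^2+(\sigma_a-\sigma_b)^2\ge\frac{C}{\log(1/h)}\qquad\text{for all }a\ne b. \tag{4}$$

*Then two observations come from the same component if and only if they belong to exactly the same persistent clusters.*

Any fixed mixture with distinct pairs $(\mu_a,\sigma_a)$ satisfies (4) for some fixed $t$. CARP then recovers all labels in a number of iterations that does not depend on $n$ or $p$.

The separation may also shrink. Take $n=p$ and components $\mathcal N(\nu_a,I_p)$ with fixed proportions, centered means and $|\nu_a|^2\le0.99p$. Rescale by $p^{-1/2}$ and choose $h=\delta^{1/10}$, with $\delta$ as in (2). With probability tending to one:

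- every exact solution has $n$ clusters or one;
- CARP determines every label, provided $|\nu_a-\nu_b|^2\ge C'p/\log p$ for all $a\ne b$.

In Theorem 2, a diffuse component may be absorbed by an existing cluster without first becoming a branch of its own. The next result gives cases where the dendrogram is exactly the true one.

Call a mixture a *balanced hierarchy* if the following hold:

- its components have equal proportions and equal radii;
- they are the leaves, at level $0$, of a tree in which all nodes of a given level $l\ge1$ have the same number of children, at least two, all at level $l-1$;
- $|\mu_a-\mu_b|$ is a strictly increasing function of the level of the least common ancestor of $a$ and $b$.

**Theorem 3.** *Fix a mixture of one of the two types below. For all sufficiently small $h$, all $\epsilon\le h^2$ and all $h^{10}$-typical data, the stated conclusion holds.*

*(a) If $K=2$ and $|\mu_1-\mu_2|>\max(\sigma_1,\sigma_2)$, the persistent clusters are exactly the two components, whatever their proportions.*

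*(b) For a balanced hierarchy, the persistent clusters are exactly the sets of observations below the non-root nodes of the tree.*

Both theorems rest on a monotone quantity. Represent each component by its current center and radius, a point of the upper half-space. The flow never decreases the *hyperbolic* distance between two such points, and it increases this distance at a rate inversely proportional to the smaller radius. That rate is not integrable as the radius shrinks to zero. Hence any initial difference is amplified until one component has fused while still apart from the other. Convex clustering is a single implicit step of the same flow, and by Proposition 1 it can pass over this phase entirely.

**Example.** Take two components with equal proportions and common radius $\sigma$. Let $d_0=\sqrt2\,\sigma$ and $d_1=(d_0^2+|\mu_1-\mu_2|^2)^{1/2}$ be the typical within- and between-component distances. In the limit, the true partition appears at a height of at most $2d_0$ and lasts for a range of heights of length

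$$(d_1-d_0)\exp\!\Big(-\frac{d_0}{d_1-d_0}\Big). \tag{5}$$

For two touching balls, this is more than 9% of the height at which the partition appears. By Proposition 1(b), neither ball is ever an exact cluster.

If instead $|\mu_1-\mu_2|^2\le4\sigma^2/\log(1/h)$, then (5) is $O(h)$ and no cluster is persistent. The order of (4) is therefore sharp.

### 4.1 Related Work

Hu et al. (2016) introduced one-step ADMM paths and observed in sparse regression that coarse steps can select better models than the exact path. Weylandt et al. (2020) gave the convergence theorem for fixed data. We know of no earlier statistical guarantee for CARP at a fixed step size. The closest analogue is Split LBI (Huang et al., 2016), a different iterative path that is selection consistent under weaker conditions than the generalized lasso.

For uniform weights, the recovery guarantees of Panahi et al. (2017) and Jiang et al. (2020) need separation at least of the order of the noise radius divided by the smallest proportion. Dunlap and Mourrat (2024) showed that two unit balls can fail to be separated at center distances approaching $2\sqrt2$ in high dimension. Proposition 1 is an elementary finite-sample relative of their result. It uses the characterization of clusters found there, in Chiquet et al. (2017) and in Jiang et al. (2020).

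A complementary literature improves (1) by choosing the weights (Chi and Steinerberger, 2019; Sun et al., 2021; Rosen and Xu, 2026). Our results keep the weights uniform.

França et al. (2018) derived gradient flows as large-$\rho$ limits of ADMM at a fixed penalty level. With uniform weights, $u_0$ solves the aggregation equation with potential $|x|$ (Carrillo et al., 2011). Burger et al. (2016) compare flows with proximal paths for homogeneous penalties. Our proofs use the nonexpansive form of splitting methods (Lions and Mercier, 1979), and Lemma 6 is a moving-target version of finite identification (Liang et al., 2017).

## 5 Discussion

The optimization error of CARP can be statistically valuable. On the mixtures studied here, the one-step path recovers labels that are absent from the exact dendrogram. The quantity $\rho n(t-1)$ should therefore be viewed as a statistical tuning parameter as well as a computational one.

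The results have limits. They concern the formulation in which $D$ contains all pairs, and Theorems 2 and 3 assume uniform weights. The sparse graphs used by default in `clustRviz` are not covered. The exponents of $h$ are not optimized, and the constants depend on the proportions.

Nor do we claim that CARP is optimal among clustering methods. Procedures designed for distance concentration also succeed in this regime (Sarkar and Ghosh, 2020), and spectral methods need much less separation for spherical Gaussians (Vempala and Wang, 2004). Whether the advantage over the exact path persists for localized weights remains open.

---

# Supplementary Materials

## A Proof of Proposition 1

A configuration $U$ solves (1) if and only if $X_i-U_i=\lambda\sum_jz_{ij}$ for an antisymmetric array with $|z_{ij}|\le1$, where $z_{ij}=(U_i-U_j)/|U_i-U_j|$ whenever $U_i\neq U_j$.

Let $I$ be a cluster with $|I|\ge2$ and data mean $\bar X_I$. For $j\notin I$, the vector $z_{ij}$ is the same for all $i\in I$. Subtracting the average over $I$ gives

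$$X_i-\bar X_I=\lambda\sum_{j\in I}z_{ij},\qquad i\in I.$$

Take inner products with $X_i$ and sum. With sums over pairs in $I$, this yields

$$|I|^{-1}\sum|X_i-X_j|^2\le\lambda\sum|X_i-X_j|.$$

Hence $\lambda|I|\ge d_{\min}$.

For (a), define a new array. Keep $z$ inside $I$, set it to zero on pairs outside $I$, and put $z_{ji}=(X_j-\bar X)/(\lambda|I|)$ for $j\notin I$ and $i\in I$. All entries have norm at most one, and $\lambda\sum_jz_{ij}=X_i-\bar X$ for every $i$. So the unique solution is $U_i\equiv\bar X$.

For (b), the array $z_{ij}=(X_i-X_j)/(\lambda n)$ certifies total fusion when $\lambda n\ge d_{\max}$. Thus $|I|<n$ forces $\lambda n<d_{\max}$, which combines with $\lambda|I|\ge d_{\min}$ to give the claim. ∎

## B Proof of Theorem 1

We begin with two lemmas in a setting that also serves Section C. Let $D$ be a linear isometry from one Euclidean space into another, with adjoint $D^*$, and let $\Pi=DD^*$. Let $B$ be a nonempty closed convex subset of the unit ball of the second space. Put

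$$P(V)=\max_{G\in B}\langle G,V\rangle,\qquad J=P\circ D.$$

Then $\partial J(u)=D^*\partial P(Du)$, and all subgradients have norm at most one.

**Lemma 1.** *Inclusion (3) has a unique Lipschitz solution. It is $1$-Lipschitz, and $\|u_\vartheta(s)-u_{\vartheta'}(s)\|\le2|\vartheta-\vartheta'|s$.*

*Proof.* Suppose $u$ solves (3), and $v$ solves it up to an additive term of norm at most $r$. By monotonicity of $\partial J$, the function $E=\|u-v\|$ satisfies $(1-\vartheta)E'+\vartheta E/s\le r$ almost everywhere on $\{E>0\}$. Since $E(0)=0$, it follows that $E(s)\le rs$.

Taking $r=0$ gives uniqueness. Taking $v(s)=u(cs)$ and $r=|c-1|$ gives the Lipschitz constant. Taking $v=u_{\vartheta'}$ and $r=2|\vartheta-\vartheta'|$ gives the last claim.

For $\vartheta=1$, the solution is $\mathrm{prox}_{sJ}(X)$, and the comparison above involves no derivative.

For $\vartheta<1$, we use the fact that a convex subgradient flow with a Lipschitz perturbation has a global absolutely continuous solution (Brézis, 1973, Chapter III). So (3) can be solved from $u(s_0)=X$ for any $s_0>0$. Comparison with the constant $X$ gives $\|u-X\|\le s$, and hence $\|u'\|\le2/(1-\vartheta)$. As $s_0\to0$, a subsequence converges locally uniformly, with weakly convergent derivatives. Its limit solves (3) by maximal monotonicity. ∎

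For $\beta\in[2/3,1]$, consider the recursion

$$Z^k=\mathrm{proj}_{\gamma_kB}(S^k),\quad V^k=S^k-Z^k,\quad S^{k+1}=Z^k+\beta\Pi(V^k-Z^k)+(1-\beta)DX. \tag{6}$$

Here $Z^k/\gamma_k\in\partial P(V^k)$. Up to an additive constant, the update is

$$S\mapsto\tfrac12S+\tfrac12(2\beta\Pi-I)(S-2\,\mathrm{proj}_{\gamma_kB}\,S),$$

so it is nonexpansive.

Suppose $S^1$ lies in the range of $D$, and set $Y^k=D^*S^k$. Then

$$Y^{k+1}-X=\beta(Y^k-X)-(2\beta-1)D^*Z^k,\qquad S^k=DY^k+(I-\Pi)Z^{k-1}, \tag{7}$$

where the last term is absent for $k=1$.

**Lemma 2.** *Let $S^1=DX$. Put $\omega=h+1-\beta$, $\vartheta=(1-\beta)/\omega$ and $s_k=(2\beta-1)\gamma_k/\omega$. Then*

$$\|Y^k-u_\vartheta(s_k)\|\le s_1+5\sqrt\omega\,s_k.$$

*Proof.* We have $s_{k+1}=(\beta+\omega)s_k$ and $\|Z^k\|\le\gamma_k\le3\omega s_k$. Induction in (7) gives

$$\|Y^k-X\|\le s_k,\qquad\|Y^{k+1}-Y^k\|\le2\omega s_k.$$

Let $Y(s)$ be the piecewise linear curve with $Y(s_k)=Y^k$. For $s\in(s_k,s_{k+1})$, (7) reads

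$$(1-\vartheta)Y'(s)+\vartheta\,\frac{Y^k-X}{s_k}=-D^*Z^k/\gamma_k.$$

On the same interval,

$$\|V^k-DY(s)\|\le8\omega s,\qquad\Big\|\frac{Y^k-X}{s_k}-\frac{Y(s)-X}{s}\Big\|\le3\omega.$$

Put $e=Y-u_\vartheta$, so that $\|e\|\le2s$. For $G\in\partial P(Du_\vartheta(s))$, monotonicity gives $\langle Z^k/\gamma_k-G,\,V^k-Du_\vartheta\rangle\ge0$. Hence $\langle Z^k/\gamma_k-G,\,De\rangle\ge-16\omega s$. Subtracting (3) and pairing with $e$, we obtain

$$\tfrac12(1-\vartheta)\big(\|e\|^2\big)'+\vartheta\|e\|^2/s\le22\,\omega s.$$

The function $s_1^2+22\omega s^2$ is a supersolution, and $\|e(s_1)\|\le s_1$. ∎

**Proof of Theorem 1(a).** Give pair arrays the norm $\|V\|^2=n^{-2}\sum_{i<j}|V_{ij}|^2$. Then $D$ is an isometry on centered configurations, and $(D^*V)_i=n^{-1}\sum_jV_{ij}$.

Algorithm 1 is (6) with $B=\{G:|G_{ij}|\le w_{ij}\}$, $\beta=N/(N+1)$ and $S^1=(2-\beta)DX$. Also,

$$U^{k+1}=(1-\beta)X+\beta D^*(V^k-Z^k)=Y^{k+1}-D^*Z^k.$$

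By nonexpansiveness, replacing $S^1$ with $DX$ changes every $S^k$, $V^k$ and $U^{k+1}$ by at most $\|X\|/N$. For the modified run, apply Lemma 2 together with $\|U^k-Y^k\|\le3\omega s_k$ and $\omega\le\min(1,h+1/N)$. The second assertion is in Lemma 1. ∎

**Proof of Theorem 1(b).** By uniqueness and symmetry, $u_\vartheta$ keeps copies of the same vertex together. On three-point configurations, $J$ does not depend on $n$ and is smooth near $X$. Let $g$ and $H$ be its gradient and Hessian at $X$.

If $(1-\vartheta)e'+\vartheta e/s=O(s^m)$ and $e(0)=0$, then $e=O(s^{m+1})$. Applying this to (3) with $m=1$ and then $m=2$ gives

$$u_\vartheta(s)=X-sg+\frac{s^2}{2-\vartheta}Hg+O(s^3). \tag{8}$$

We claim that $Hg$ is not a multiple of $g$. Homogeneity gives $HX=0$ and $\langle g,X\rangle>0$, so the only possible multiple is zero. If $Hg=0$, each difference $g_a-g_b$ is parallel to the corresponding side of the triangle, so $g$ is a multiple of $X$. But $g$ is obtained from $X$ by applying the graph Laplacian with weights proportional to the inverse side lengths. The coordinates of $X$ span the centered vectors in $\mathbb R^3$, so this Laplacian would be scalar there. The triangle would then be equilateral, which proves the claim.

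Fix $\vartheta_*<1$. Suppose $u_{\vartheta_*}(s)=u_1(s')$ along a sequence $s\to0$. Since $u_1$ is continuous, eventually zero and never returns to $X$, we have $s'\to0$. Then (8) gives $s'/s\to1$, and its component orthogonal to $g$ gives $2-\vartheta_*=1$, a contradiction. So for small $s>0$, the point $u_{\vartheta_*}(s)$ is at positive distance from the compact exact path.

Every subsequence has a further subsequence with $\vartheta\to\vartheta_*<1$. By part (a), iterates with $s_k\to s$ converge to $u_{\vartheta_*}(s)$. The algorithm has not stopped earlier, because $V^k$ stays close to $DX$ when $s$ is small. ∎

## C Proofs of Theorems 2 and 3

We reduce CARP to a finite-dimensional recursion (Lemma 3), study its limiting flow (Lemmas 4 and 5), and show that the recursion has the exact zeros predicted by the flow (Lemma 6).

In this section, $C$ and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\pi$. The step $h$ is small in terms of $\pi$, and $\epsilon\le h^2$. Where convenient, we continue the iterations past the stopping rule.

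### C.1 The Reduced Recursion

A *reduced configuration* is $u=(m_a,R_a)_{a\le K}$, with $m_a\in\mathbb R^K$, $\sum_a\pi_am_a=0$ and $R_a\in\mathbb R$. A *reduced array* has blocks $V_{ab}=(v_{ab},r_{ab},r_{ba})$ for all $a,b$, including $a=b$, where $v_{ab}=-v_{ba}\in\mathbb R^K$ and $r_{ab}\in\mathbb R$. Set

$$\|u\|^2=\sum_a\pi_a(|m_a|^2+R_a^2),\qquad\|V\|^2=\frac12\sum_{a,b}\pi_a\pi_b|V_{ab}|^2,\qquad P(V)=\frac12\sum_{a,b}\pi_a\pi_b|V_{ab}|.$$

The map $(Du)_{ab}=(m_a-m_b,R_a,R_b)$ is an isometry, with adjoint $(D^*V)_a=\sum_b\pi_b(v_{ab},r_{ab})$. This is the setting of Section B, with $B=\{G:|G_{ab}|\le1\}$.

Let $u(s)$ be the flow $u_0$ started from $(\mu_a,\sigma_a)_a$. Let $\bar S^k,\bar V^k,\bar Z^k$ follow (6) with $\beta=1$ and $\bar S^1=Du(0)$. Lemma 2 and (7) give

$$\|\bar S^k-Du(\tau_k)\|+\|\bar V^k-Du(\tau_k)\|\lesssim\sqrt h\qquad\text{for }\tau_k\lesssim1. \tag{9}$$

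**Lemma 3.** *For $h^{10}$-typical data, $i\ne j$ and $\tau_k\lesssim1$,*

$$|S^k_{ij}|=|\bar S^k_{a(i)a(j)}|+O\big(h^2\log^3(1/h)\big).$$

*Proof.* Lift reduced arrays by

$$(\Lambda V)_{ij}=v_{ab}+r_{ab}\xi_i-r_{ba}\xi_j,\qquad a=a(i),\ b=a(j).$$

Then $\Lambda\bar S^1=DX$. With $\delta=h^{10}$, typicality gives $|(\Lambda V)_{ij}|=(1+O(\delta))|V_{ab}|$ for $i\ne j$. It also shows that the average of the $\xi_j$ over any component has norm $O(\sqrt\delta)$.

Consequently, on bounded arrays, $\Lambda$ commutes with $\Pi$ and with projection onto $\gamma_kB$, up to entrywise errors $O(h^5)$. Also $1-\beta=1/(n+1)\le\delta$. So $\Lambda\bar S^k$ satisfies the full recursion (6) with entrywise error $O(h^5)$ per step.

By (7), both $S^k$ and $\Lambda\bar S^k$ are entrywise within $O(1/n+\sum_{l<k}\gamma_l)$ of $DX$. They therefore differ by $O(h^5)$ up to and including the first iteration with $\gamma_k\ge h^6$. After it, only $M\lesssim h^{-1}\log(1/h)$ iterations remain.

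Let $E=S^k-\Lambda\bar S^k$. Let $F$ be the corresponding difference of the reflections $S-2\,\mathrm{proj}_{\gamma_kB}\,S$, so that $|F_{ij}|\le|E_{ij}|$. Writing $\bar F_i=(D^*F)_i$ for its row means, the next error is

$$E^+_{ij}=\tfrac12E_{ij}+\tfrac12(2\beta\bar F_i-F_{ij})-\beta\bar F_j+O(h^5).$$

We measure the error in three norms:

$$e_0=\|E\|,\qquad e_1=\max_i\Big(\frac1n\sum_j|E_{ij}|^2\Big)^{1/2},\qquad e_2=\max_{i,j}|E_{ij}|.$$

The full update is nonexpansive. On each row, the map $F_{i\cdot}\mapsto2\beta\bar F_i-F_{i\cdot}$ does not increase the mean square. Finally, $\|\bar F\|\le e_0$ and $|\bar F_i|\le e_1$. These facts give

$$e_0^+\le e_0+O(h^5),\qquad e_1^+\le e_1+e_0+O(h^5),\qquad e_2^+\le e_2+2e_1+O(h^5).$$

Thus $e_2\lesssim M^3h^5$ throughout. ∎

### C.2 The Limiting Dendrogram

Write

$$\ell_{ab}(s)=|(Du(s))_{ab}|=\big(|m_a-m_b|^2+R_a^2+R_b^2\big)^{1/2},$$

and let $T_{ab}$ be the first time at which $\ell_{ab}=0$.

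We use two orthogonal projections that fuse a set $\mathcal A$ of components.

- On configurations, $q$ replaces each $m_a$ with $a\in\mathcal A$ by the $\pi$-weighted average over $\mathcal A$, and sets these $R_a$ to zero.
- On arrays, $Q$ sets the blocks inside $\mathcal A$ to zero. For $a\in\mathcal A$ and $c\notin\mathcal A$, it sets $r_{ac}$ to zero and replaces $v_{ac}$ and $r_{ca}$ by their weighted averages over $a\in\mathcal A$. It leaves the other blocks unchanged.

Since $QD=Dq$, the projections $Q$ and $\Pi$ commute. Let $V_{\rm in}$ denote the part of $V$ inside $\mathcal A$. Jensen's inequality gives

$$P(V)-P(QV)\ge P(V_{\rm in}). \tag{10}$$

**Lemma 4.** *For all $a,b,c$, we have $\ell_{ab}(s)\asymp(T_{ab}-s)_+$, $T_{ab}\lesssim1$ and $T_{ac}\le\max(T_{ab},T_{bc})$.*

*Proof.* Take $\mathcal A=\{a,b\}$, so that $\|u-qu\|\asymp\ell_{ab}$. The subgradient inequality and (10) give

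$$\tfrac12\big(\|u-qu\|^2\big)'\le J(qu)-J(u)\le-\tfrac12\pi_a\pi_b\,\ell_{ab}.$$

So $\|u-qu\|$ decreases at a speed bounded below until it vanishes, and then stays at zero. Its speed is at most one by Lemma 1. This proves the first two claims. The third holds because $\ell_{ab}=\ell_{bc}=0$ implies $\ell_{ac}=0$. ∎

Fused components move together and have zero radius. They feel the same outside force, and their mutual forces cancel in the weighted average. Hence, almost everywhere,

$$m_a'=-\sum_c\pi_c\frac{m_a-m_c}{\ell_{ac}},\qquad R_a'=-R_a\sum_c\frac{\pi_c}{\ell_{ac}}, \tag{11}$$

where terms with $\ell_{ac}=0$ are omitted.

Using $2\langle m_a-m_b,m_a-m_c\rangle+2R_a^2=\ell_{ab}^2+\ell_{ac}^2-\ell_{bc}^2$, we obtain, whenever $\ell_{ab}>0$,

$$(\ell_{ab}^2)'=-\sum_c\pi_c\Big(\frac1{\ell_{ac}}+\frac1{\ell_{bc}}\Big)\Big(\ell_{ab}^2-(\ell_{ac}-\ell_{bc})^2\Big). \tag{12}$$

If $\ell_{ac}=0$ or $\ell_{bc}=0$, the corresponding summand is $2\pi_c\ell_{ab}$.

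**Lemma 5.** *Let $a\ne b$, and suppose that*

$$\chi=\frac{|\mu_a-\mu_b|^2+(\sigma_a-\sigma_b)^2}{2\sigma_a\sigma_b}>0.$$

*Then*

$$T_{ab}-\min(T_{aa},T_{bb})\gtrsim\min(\sigma_a,\sigma_b)\,e^{-C/\chi}.$$

*Proof.* Let $T=\min(T_{aa},T_{bb})$ and $\Gamma=T_{ab}-T\ge0$. On $[0,T)$, put

$$\kappa=\frac{\ell_{ab}^2}{\ell_{aa}\ell_{bb}}.$$

This is the hyperbolic cosine of the hyperbolic distance between $(m_a,R_a)$ and $(m_b,R_b)$, and $\kappa(0)=1+\chi$. By (11) and (12),

$$(\log\kappa)'=\sum_c\pi_c\Big(\frac1{\ell_{ac}}+\frac1{\ell_{bc}}\Big)\frac{(\ell_{ac}-\ell_{bc})^2}{\ell_{ab}^2}\ \ge0.$$

Keep only the term in which $c$ is whichever of $a,b$ currently has the smaller radius. For this $c$ we have $\ell_{cc}\le\ell_{ab}/\sqrt\kappa$, and $\ell_{cc}\lesssim T-s$ by Lemma 4. Therefore

$$\kappa'\gtrsim\frac{(\sqrt\kappa-1)^2}{T-s}.$$

Lemma 4 also gives a constant $C_1$ such that

$$\kappa\le C_1\Big(1+\frac\Gamma{T-s}\Big)^2.$$

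In the variable $y=\log(T/(T-s))\in[0,\infty)$, the lower bound reads $d\kappa/dy\gtrsim(\sqrt\kappa-1)^2$. So $\kappa\ge4C_1$ at some $y\lesssim1+1/\chi$. At that point the upper bound forces $\Gamma\ge T-s=Te^{-y}$. Finally, $T\gtrsim\min(\sigma_a,\sigma_b)$ by Lemma 4. ∎

### C.3 Exact Fusions

Put $\eta=h^{1/8}$ and $T_{\max}=\max_{a,b}T_{ab}$. Call iteration $k$ *regular* if $\tau_k$ is at distance at least $\eta$ from every $T_{ab}$.

**Lemma 6.** *Let the data be $h^{10}$-typical and $\tau_k\le T_{\max}+1$. Let $i\ne j$ have labels $a,b$.*

*(i) If $\tau_k\le T_{ab}-\eta$, then $V^k_{ij}\ne0$.*

*(ii) If $k$ is regular and $\tau_k>T_{ab}$, then $V^k_{ij}=0$.*

*Proof.* Recall that $V^k_{ij}=0$ exactly when $|S^k_{ij}|\le\gamma_k$. In case (i), Lemmas 3 and 4 and (9) give $|S^k_{ij}|\gtrsim\eta$, whereas $\gamma_k=O(h)$.

In case (ii), by Lemma 3 it suffices to prove

$$|\bar S^k_{ab}|\le\gamma_k-h\eta/8. \tag{13}$$

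We work with the reduced recursion and drop the bars. Let $\mathcal A=\{c:T_{ac}<\tau_k\}$. By regularity and Lemma 4, pairs inside $\mathcal A$ have fused by time $\tau_k-\eta$. Pairs with exactly one member in $\mathcal A$ do not fuse before $\tau_k+\eta$.

Write $\tilde W=(I-Q)W$ for any array $W$. Let $\mathcal Z$ be the space of arrays supported inside $\mathcal A$ and annihilated by $\Pi$. With $\beta=1$, the recursion is $S^{l+1}=\Pi V^l+(I-\Pi)Z^l$. Since $Q$ commutes with $\Pi$, every $Z^*\in\mathcal Z$ satisfies

$$\|\tilde S^{l}-Z^*\|^2-\|\tilde S^{l+1}-Z^*\|^2=2\langle\tilde V^l,\tilde Z^l-Z^*\rangle+\|(I-\Pi)\tilde V^l\|^2+\|\Pi\tilde Z^l\|^2. \tag{14}$$

The subgradient inequality and (10) give

$$\langle\tilde V^l,\tilde Z^l\rangle=\langle V^l-QV^l,Z^l\rangle\ge\gamma_lP(V^l_{\rm in}).$$

In particular, (14) is nonnegative whenever all blocks of $Z^*$ have norm at most $\gamma_l$.

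We also have

$$\|\tilde V\|\lesssim P(V_{\rm in})+\|(I-\Pi)\tilde V\|. \tag{15}$$

Indeed, if the right side vanishes, then $\tilde V=Dx$ with $x=qx$, so $\tilde V=Q\tilde V=0$. The right side is thus a norm on the finite-dimensional space $\ker Q$.

*Step 1: the residuals become small.* Consider the height intervals

$$[\tau_k-3\eta/4,\ \tau_k-\eta/2]\qquad\text{and}\qquad[\tau_k-\eta/2,\ \tau_k-\eta/4].$$

Each contains $\gtrsim\eta/h$ iterations, all with $\gamma_l\ge h\eta/4$. Suppose $\|\tilde S\|\le A$ at the start of one interval. Summing (14) with $Z^*=0$ and using (15), we find an iteration $l$ in that interval with

$$\|\tilde V^l\|+\|\Pi\tilde Z^l\|\lesssim A^2/\eta^2+A\sqrt{h/\eta}.$$

On the first interval, (9) allows $A\lesssim\sqrt h$, and the bound is $O(h^{3/4})$. Since $\|Z^l\|\lesssim h$ and $\|\tilde S^l\|$ is nonincreasing, we may take $A\lesssim h^{3/4}$ on the second interval. It therefore contains an iteration $l$ with

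$$\|\tilde V^l\|+\|\Pi\tilde Z^l\|\lesssim h^{19/16}.$$

*Step 2: the state is close to $\mathcal Z$.* On blocks between $\mathcal A$ and its complement, $V^l$ has norm $\gtrsim\eta$, and $Z^l$ is $\gamma_l$ times its direction. The directions of the corresponding blocks of $QV^l$ form an array in the range of $Q$. So the part of $\tilde Z^l$ on these blocks is $O(\gamma_l\|\tilde V^l\|/\eta)=O(h^{19/16})$. Blocks of $\tilde Z^l$ entirely outside $\mathcal A$ vanish.

Thus $\tilde Z^l$ satisfies the linear equations defining $\mathcal Z$ up to $O(h^{19/16})$, and so lies within $O(h^{19/16})$ of $\mathcal Z$. Its blocks inside $\mathcal A$ have norm at most $\gamma_l$. Scaling down the nearest point of $\mathcal Z$, we obtain $Z^*\in\mathcal Z$ with all blocks of norm at most $\gamma_l$ and

$$\|\tilde S^l-Z^*\|\lesssim h^{19/16}.$$

*Step 3: the threshold overtakes the state.* By (14), this distance does not increase after iteration $l$. Hence

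$$|S^k_{ab}|\le\gamma_l+O(h^{19/16})\le\gamma_k-h\eta/4+O(h^{19/16}).$$

Since $h\eta=h^{18/16}$, (13) follows for small $h$. ∎

Lemma 6 describes the output completely at regular iterations. Each non-singleton cluster consists of all observations from one class $\{c:T_{ac}<\tau_k\}$, and every nonempty class gives a cluster. We record three consequences.

1. The algorithm stops at a height in $[T_{\max}-\eta,\ T_{\max}+2\eta]$. The full data set is not a cluster below $T_{\max}-\eta$, so it is not persistent.
2. A run of consecutive irregular iterations spans a height range $O(\eta)=o(h^{1/9})$. So every persistent cluster is a cluster at a regular iteration, and hence a union of components.
3. If two consecutive values among the $T_{ab}$ differ by at least $2h^{1/9}$, every class present between them gives a persistent cluster.

### C.4 Proof of Theorem 2

By consequence 2, observations from one component lie in the same persistent clusters.

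Now let $a\ne b$, with $T_{aa}\le T_{bb}$. If the constant in (4) is large and $h_0$ is small, Lemma 5 gives

$$T_{ab}-T_{aa}\ge2K^2h^{1/9}.$$

So $[T_{aa},T_{ab}]$ contains a gap of length at least $2h^{1/9}$ between consecutive fusion times. By consequence 3, the class of $a$ in that gap gives a persistent cluster. It contains all of component $a$ and none of component $b$. ∎

### C.5 Proof of Theorem 3

By consequences 1–3, it suffices to show that $T_{12}>\max(T_{11},T_{22})$ in case (a), and that $T_{ab}$ is a strictly increasing function of the level of the least common ancestor in case (b).

*(a)* Let $\Delta=|m_1-m_2|$, and fix $a\in\{1,2\}$. For $s<T_{aa}$, (11) gives

$$\Big(\log\frac\Delta{R_a}\Big)'=\pi_a\Big(\frac1{\sqrt2R_a}-\frac1{\ell_{12}}\Big)\ge\frac{\pi_a}{R_a}\Big(\frac1{\sqrt2}-\frac1{\sqrt{1+\Delta^2/R_a^2}}\Big).$$

The ratio $\Delta/R_a$ starts above one. It therefore increases, and the last bracket stays bounded away from zero. Since $R_a\asymp T_{aa}-s$, the ratio tends to infinity as $s\uparrow T_{aa}$. If $T_{12}=T_{aa}$, Lemma 4 would keep it bounded. Hence $T_{12}>T_{aa}$.

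*(b)* Automorphisms of the tree act on the means by isometries. By uniqueness of the flow, $\ell_{ab}(s)$ depends only on the level $l\in\{0,\dots,L\}$ of the least common ancestor. Call this value $d_l(s)$ and its vanishing time $T_l$. Let $f_l>0$ be the fraction of components whose least common ancestor with a given component is at level $l$. Put

$$\psi(x,d)=\frac1d+\frac x{d^2}-\frac{x^2}{d^3}.$$

For a pair at level $l$, the components $c$ in (12) fall into three groups:

- for each $i>l$, a fraction $f_i$ is at distance $d_i$ from both;
- for each $i<l$, a fraction $2f_i$ is at distance $d_i$ from one and $d_l$ from the other;
- the remaining fraction $f_l-\sum_{i<l}f_i$ is at distance $d_l$ from both.

Therefore, while $d_l>0$,

$$(\log d_l)'=-\sum_{i\ge l}\frac{f_i}{d_i}-\sum_{i<l}f_i\,\psi(d_i,d_l).$$

Since $\psi(d,d)=1/d$, it follows that

$$\Big(\log\frac{d_{l+1}}{d_l}\Big)'=\sum_{i\le l}f_i\,\big[\psi(d_i,d_l)-\psi(d_i,d_{l+1})\big]. \tag{16}$$

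For $0\le x\le d$, we have $\partial_d\psi=-(1-x/d)(1+3x/d)/d^2\le0$.

We argue by induction on $l<L$. Suppose that at time $T_{l-1}$, with $T_{-1}=0$, the lower distances vanish and $0<d_l<\dots<d_L$. By (16), the ratios of consecutive nonzero distances do not decrease, so this ordering persists until $T_l$.

With $r=d_l/d_{l+1}$, the term $i=l$ in (16) equals

$$f_l\,(1-r)^2(1+r)/d_l.$$

Here $r$ stays bounded away from one and $d_l\asymp T_l-s$. So $d_{l+1}/d_l\to\infty$, and Lemma 4 gives $T_{l+1}>T_l$. The remaining ratios still exceed one at $T_l$, which completes the induction. ∎

**Derivation of (5).** Take $L=1$ and $f_0=f_1=1/2$, and let $r=d_0/d_1$. Before $T_0$, the formulas above give

$$d_0'=-\frac{1+r}2,\qquad(\log r)'=(1-r)^2(\log d_0)'.$$

Hence $T_0\le2d_0(0)$, and $(d_1-d_0)\exp(-d_0/(d_1-d_0))$ is conserved. At $T_0$ this quantity equals $d_1$. Afterwards $d_1'=-1$, so $T_1-T_0$ equals (5). If this gap is $O(h)$, Lemma 6 confines all non-singleton clusters to a height range $O(\eta)$, so none is persistent.

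## References

Brézis, H. (1973). *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland.

Burger, M., Gilboa, G., Moeller, M., Eckardt, L., and Cremers, D. (2016). Spectral decompositions using one-homogeneous functionals. *SIAM J. Imaging Sciences* 9.

Carrillo, J. A., DiFrancesco, M., Figalli, A., Laurent, T., and Slepčev, D. (2011). Global-in-time weak measure solutions and finite-time aggregation for nonlocal interaction equations. *Duke Math. J.* 156.

Chi, E. C., and Steinerberger, S. (2019). Recovering trees with convex clustering. *SIAM J. Mathematics of Data Science* 1.

Chiquet, J., Gutierrez, P., and Rigaill, G. (2017). Fast tree inference with weighted fusion penalties. *J. Computational and Graphical Statistics* 26.

Dunlap, A., and Mourrat, J.-C. (2024). Sum-of-norms clustering does not separate nearby balls. *J. Machine Learning Research* 25.

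França, G., Robinson, D. P., and Vidal, R. (2018). ADMM and accelerated ADMM as continuous dynamical systems. *ICML*.

Hall, P., Marron, J. S., and Neeman, A. (2005). Geometric representation of high dimension, low sample size data. *J. Royal Statistical Society B* 67.

Hocking, T. D., Joulin, A., Bach, F., and Vert, J.-P. (2011). Clusterpath: an algorithm for clustering using convex fusion penalties. *ICML*.

Hu, Y., Chi, E. C., and Allen, G. I. (2016). ADMM algorithmic regularization paths for sparse statistical machine learning. arXiv:1504.06637.

Huang, C., Sun, X., Xiong, J., and Yao, Y. (2016). Split LBI: an iterative regularization path with structural sparsity. *NIPS*.

Jiang, T., Vavasis, S., and Zhai, C. W. (2020). Recovery of a mixture of Gaussians by sum-of-norms clustering. *J. Machine Learning Research* 21.

Liang, J., Fadili, J., and Peyré, G. (2017). Local convergence properties of Douglas–Rachford and alternating direction method of multipliers. *J. Optimization Theory and Applications* 172.

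Lindsten, F., Ohlsson, H., and Ljung, L. (2011). Clustering using sum-of-norms regularization. *IEEE Statistical Signal Processing Workshop*.

Lions, P.-L., and Mercier, B. (1979). Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numerical Analysis* 16.

Panahi, A., Dubhashi, D., Johansson, F. D., and Bhattacharyya, C. (2017). Clustering by sum of norms: stochastic incremental algorithm, convergence and cluster recovery. *ICML*.

Pelckmans, K., De Brabanter, J., De Moor, B., and Suykens, J. (2005). Convex clustering shrinkage. *PASCAL Workshop on Statistics and Optimization of Clustering*.

Rosen, S., and Xu, J. (2026). Affinity graph connectivity in convex clustering. arXiv:2605.24673.

Sarkar, S., and Ghosh, A. K. (2020). On perfect clustering of high dimension, low sample size data. *IEEE Trans. Pattern Analysis and Machine Intelligence* 42.

Sun, D., Toh, K.-C., and Yuan, Y. (2021). Convex clustering: model, theoretical guarantee and efficient algorithm. *J. Machine Learning Research* 22.

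Vempala, S., and Wang, G. (2004). A spectral algorithm for learning mixture models. *J. Computer and System Sciences* 68.

Weylandt, M., Nagorski, J., and Allen, G. I. (2020). Dynamic visualization and fast computation for convex clustering via algorithmic regularization. *J. Computational and Graphical Statistics* 29; arXiv:1901.01477. Presented at JSM 2019.
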